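# A Strongly Convergent Method for Split Feasibility and Fixed Point Problems in Banach Spaces, with Residual Bounds by Volume Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the split feasibility problem $x\in C$, $Ax\in Q$ together with the common fixed point problem for countably many fixed-point closed Bregman quasi-nonexpansive mappings. The operator $A$ acts from a smooth $p$-uniformly convex Banach space into an arbitrary Banach space. When a common solution exists, our method converges strongly to the Bregman projection of a given point onto the solution set. It needs neither the AKTT-condition nor prior information about $A$. The number of evaluations of $A$, $A^*$ and the distance to $Q$ spent in making $\operatorname{dist}(Ax,Q)$ small is bounded through the volume numbers of $A$; auxiliary minimizations and integrals are not counted. If $A$ maps a closed subspace of $L_s$, $1<s<\infty$, into an infinite-dimensional Hilbert space, the inner routine of the method is minimax optimal among deterministic methods for each individual operator $A$, up to constants depending only on $s$.

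**Keywords:** Split feasibility problem; Banach space; Strong convergence; Fixed point; Volume numbers; Oracle complexity

**2020 Mathematics Subject Classification:** 47J25; 47H09; 46B20; 90C60

## 1 Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets. The *split feasibility problem* (SFP) asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

We write $\Gamma$ for its solution set and call $\operatorname{dist}(Ax,Q)$ the *residual* of $x\in C$. The problem is due to Censor and Elfving [1]. Byrne's CQ algorithm [2] was carried over to Banach spaces by Schöpfer, Schuster and Louis [3], and Shehu, Ogbuisi and Iyiola [4] added a fixed point constraint.

Cholamjiak and Sunthrayuth [5] considered a countable family $\{T_n\}$ of Bregman relatively nonexpansive mappings, with $E_1$ and $E_2$ both $p$-uniformly convex and uniformly smooth. Their scheme is

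$$\begin{cases}x_n=\Pi_CJ_p^{-1}\big(J_pu_n-\lambda_nA^*J_p(I-P_Q)Au_n\big),\\ u_{n+1}=\Pi_CJ_p^{-1}\big[\alpha_nJ_pu+(1-\alpha_n)\big(\beta_nJ_px_n+(1-\beta_n)J_pT_nx_n\big)\big],\end{cases} \tag{1.2}$$

where $\lambda_n$ is chosen without using $\|A\|$. Their main theorem asserts strong convergence to $\Pi_\Omega u$, where $\Omega=\Gamma\cap\bigcap_nF(T_n)\ne\emptyset$, when the family satisfies the AKTT summability condition. No rate is given.

Compatibility conditions on the family can be avoided by shrinking projections [6]; see Bauschke, Chen and Wang [7] and Uba [8]. Concerning speed, the recent gradient scheme of Dey, Gibali and Reich [9] reduces a proximity function at the rate $O(1/n)$ in the convex Euclidean case, which corresponds to a residual of order $n^{-1/2}$. If $E_2$ is $r$-uniformly smooth and a solution of norm at most $R$ exists, acceleration as in Nemirovski and Nesterov [10] gives a residual of order

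$$R\|A\|\,n^{-(1+1/p-1/r)}. \tag{1.3}$$

Faster methods are known in particular geometries. Martínez-Rubio and Guzmán [11] and Martínez-Rubio, Bullins, Guzmán and Molina [12] minimize general convex functions over an $\ell_s$-ball when regularity is measured in another $\ell_t$-norm, at rates optimal up to logarithmic factors; see also [13, 14]. In Euclidean spaces, Obozov and Gasnikov [15] determine the joint effect of dimension and accuracy, and Gladin [16] adapts to an unknown dimension.

These results raise the question of how fast (1.1) can be solved for a given operator on a Banach space, and whether that speed can be reached without knowing the operator. We prove the following.

1. If $E_1$ is smooth and $p$-uniformly convex, $E_2$ is any Banach space, the $T_n$ are fixed-point closed and Bregman quasi-nonexpansive, and $\Omega\neq\emptyset$, a new method converges strongly to $\Pi_\Omega u$ (Theorem 3.2). This covers every problem admitted in [5]. Its inner routine is never slower in order than (1.3).
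2. If $E_1$ is a closed subspace of $L_s$, $1<s<\infty$, the routine reaches a residual of order $R\,W_n(A)\,n^{-(1-1/r)}$ with $O(n)$ evaluations (Proposition 3.1). The number $W_n(A)$ is defined by volumes of finite-dimensional images of the unit ball.
3. If moreover $E_2$ is an infinite-dimensional Hilbert space, the resulting number of evaluations is optimal among deterministic methods for every $A$, with no logarithmic loss, even against methods that know $A$ completely (Theorem 3.3 and Corollary 3.4).

For instance, for the inclusion $\ell_s\to\ell_2$ with $1<s<2$, the optimal residual has exact order $n^{-1/2-1/s}$, whereas (1.3) gives $n^{-1}$. This operator is not compact, so its approximation and entropy numbers do not detect the gain.

We count only evaluations of $A$, $A^*$ and the distance to $Q$. The set $C$ is regarded as known. Between evaluations the method solves convex programs and computes finite-dimensional integrals, so its steps are much heavier than those of (1.2).

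Several ingredients are borrowed. The outer loop and the treatment of the $T_n$ follow [6, 7, 8]. Acceleration by averaging points of nested level sets appears in Lan [17] and in [12]. The principle that a failed step should improve a model of the operator is used by Karmarkar, O'Carroll and Sidford [18]. Our potential is a penalized Wills functional [19], for which we prove an analogue of Grünbaum's inequality [20]. The weights used for $s>2$ resemble those of AdaGrad [21], and those for $s\le2$ are suggested by the proof of Doob's maximal inequality. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [22].

## 2 Preliminaries

We write $B_E$ for the closed unit ball of $E$. The space $E$ is *$p$-uniformly convex*, $p\ge2$, if its modulus of convexity is bounded below by a positive multiple of $\epsilon^p$. Suppose that $E$ is also smooth, and let $J_p$ be the derivative of $\|\cdot\|^p/p$. The *Bregman distance*

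$$D_p(x,y)=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle J_px,y-x\rangle$$

satisfies, for some $\tau>0$,

$$\tau\|x-y\|^p\le D_p(x,y)\le\langle J_px-J_py,x-y\rangle. \tag{2.1}$$

The *Bregman projection* $\Pi_Kx$ is the unique minimizer of $D_p(x,\cdot)$ on a nonempty closed convex set $K$, and

$$D_p(\Pi_Kx,z)+D_p(x,\Pi_Kx)\le D_p(x,z),\qquad z\in K. \tag{2.2}$$

See [3, 5] for these facts. Closed subspaces of $L_s$, $1<s<\infty$, are uniformly smooth and $\max\{2,s\}$-uniformly convex. They include $\ell_s$ and the Sobolev spaces $W^{m,s}$. We put $s'=s/(s-1)$.

For $E_2$ we fix $r\in[1,2]$ and $\kappa\ge1$ such that

$$\|b+e\|+\|b-e\|\le2\|b\|+2\kappa\|e\|^r\|b\|^{1-r},\qquad b\ne0. \tag{2.3}$$

Every Banach space admits $r=\kappa=1$, an $r$-uniformly smooth space admits the exponent $r$, and a Hilbert space admits $r=2$, $\kappa=1$. The method does not use $r$ or $\kappa$. Unless stated otherwise, constants implicit in $\lesssim$ and $\asymp$ depend only on $p,\tau,s,r,\kappa$.

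Let $d_Q=\operatorname{dist}(\cdot,Q)$. An *evaluation* is one application of $A$ or $A^*$, or the computation of $d_Q$ and one subgradient at one point. In the setting of [5], the last operation costs one metric projection: a subgradient at $b\notin Q$ is $J_p(b-P_Qb)/\|b-P_Qb\|^{p-1}$, and $0$ is a subgradient at $b\in Q$.

**Definition 2.1.** A mapping $T:C\to E_1$ with fixed point set $F(T)\ne\emptyset$ is *Bregman quasi-nonexpansive* if $D_p(Tx,z)\le D_p(x,z)$ for all $x\in C$ and $z\in F(T)$. It is *fixed-point closed* if $z_k\in C$, $z_k\to z$ and $Tz_k\to z$ imply $Tz=z$.

Bregman relatively nonexpansive mappings have both properties. The inequality $D_p(Tx,z)\le D_p(x,z)$ is affine in $z$. The points $z\in C$ that satisfy it for all $x\in C$ form exactly $F(T)$, as the choice $x=z$ shows. Hence $F(T)$ is closed and convex.

**Definition 2.2.** For $k,n\ge1$ put

$$V_k(A)=\sup_{y_1,\dots,y_k\in B_{E_2^*}}\operatorname{vol}\big\{(\langle y_i,Ax\rangle)_{i\le k}:x\in B_{E_1}\big\}^{1/k},\qquad W_n(A)=\sup_{k\ge1}2^{-n/k}V_k(A).$$

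The sequence $W_n(A)$ is nonincreasing. If $E_2$ is a Hilbert space of dimension at least $k$, Hadamard's inequality shows that orthonormal $y_i$ suffice. Then $V_k(A)$ is the supremum of $\operatorname{vol}(PA(B_{E_1}))^{1/k}$ over orthogonal projections $P$ of rank $k$. Up to normalization, this is the classical volume number [23].

**Lemma 2.3.** *(i) If $E_1$ is $p$-uniformly convex, then $W_n(A)\lesssim\|A\|n^{-1/p}$.*

*(ii) If $E_2$ is a Hilbert space, then $W_n(A)\lesssim\|A\|n^{-1/2}$. If in addition $A(B_{E_1})$ is covered by $2^n$ balls of radius $\eta$, then $W_{2n}(A)\lesssim\eta\,n^{-1/2}$.*

*Proof.* Let $\gamma_i$ be independent standard Gaussian variables. Urysohn's inequality [23] says that $\operatorname{vol}(L)^{1/k}\lesssim k^{-1}\mathbb E\sup_{\xi\in L}\sum_i\gamma_i\xi_i$ for bounded convex $L\subset\mathbb R^k$. Thus

$$V_k(A)\lesssim k^{-1}\sup_{(y_i)}\mathbb E\Big\|\sum_{i\le k}\gamma_iA^*y_i\Big\|. \tag{2.4}$$

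In (i), $E_1^*$ has type $p/(p-1)$, so $V_k(A)\lesssim\|A\|k^{-1/p}$. In (ii), the Euclidean unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence $V_k(A)\lesssim\|A\|k^{-1/2}$ and $V_k(A)\lesssim2^{n/k}\eta k^{-1/2}$. All claims follow because $\sup_k2^{-n/k}k^{-a}=O(n^{-a})$ for $a>0$. □

We now introduce the potential. Let $E$ be reflexive and let $K\subset B_E$ be nonempty, closed and convex. Let $\Phi:E\to\mathbb R$ be continuous and convex, and assume that it is bounded and uniformly convex on $B_E$. Let $G=(g_1,\dots,g_m):E\to\mathbb R^m$ be bounded and linear. For $a\in\mathbb R^m$ put

$$F_a(x)=\Phi(x)+\pi|a-Gx|^2,\qquad\varphi(a)=\min_KF_a,\qquad Z(K,\Phi,G)=\int_{\mathbb R^m}e^{-\varphi(a)}\,da.$$

For $m=0$, the space $\mathbb R^0$ is a point of mass one. We omit arguments of $Z$ that stay fixed. The integral is finite, and $\int e^{-\pi|a|^2}da=1$ gives

$$Z(K,\Phi,G)\ge e^{-\Phi(z)},\qquad z\in K. \tag{2.5}$$

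Let $x_a$ be the minimizer of $F_a$ on $K$. By uniform convexity, minimizers move continuously under perturbations of the objective that are uniformly small on $K$. In particular, $a\mapsto x_a$ is continuous. Let $\mathbb P$ and $\mathbb E$ refer to the density $e^{-\varphi}/Z$. The *center* of $(K,\Phi,G)$ is the Bochner integral $c=\mathbb Ex_a\in K$.

**Definition 2.4.** A *gauge* for $(K,\Phi,G)$ is a continuous, convex, even function $\omega:E\to[0,\infty)$ such that $\omega(0)=0$, the set $\mathcal D=\{\omega\le1\}$ is bounded, and

$$\omega\big(\mathbb E(z_a-x_a)\big)\le\mathbb E\big(F_a(z_a)-\varphi(a)\big) \tag{2.6}$$

for every continuous map $a\mapsto z_a\in K$. For $g\in E^*$ we put $\nu(g)=\max_{\mathcal D}g$.

**Lemma 2.5.** *Let $\omega$ be a gauge for $(K,\Phi,G)$.*

*(i) If $K'\subset K$ is nonempty, closed, convex and disjoint from $c+50\mathcal D$, then $Z(K')\le\frac34Z(K)$.*

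*(ii) If $\nu(g)\ge1$, then $Z(K,\Phi,(G,g))\le8\nu(g)\,Z(K,\Phi,G)$.*

*Proof.* Fix $g\neq0$ and write $\nu=\nu(g)$ and $e_a(x)=F_a(x)-\varphi(a)$. Convexity of $\omega$ gives $|\langle g,d\rangle|/\nu\le1+\omega(d)$ for all $d$. Put

$$\psi_\pm(a)=\max_{x\in K}\big[\pm\langle g,x-x_a\rangle/\nu-e_a(x)\big]\ge0.$$

The maximizers depend continuously on $a$. Inserting them in (2.6) gives $\mathbb E\psi_\pm\le1$. So $\psi=\max\{\psi_+,\psi_-\}$ satisfies

$$\mathbb E\psi\le2,\qquad|\langle g,x-x_a\rangle|\le\nu\big(\psi(a)+e_a(x)\big)\quad(x\in K). \tag{2.7}$$

(i) By separation, there is $g$ with $\nu(g)=1$ and $\langle g,x-c\rangle\le-50$ on $K'$. For $t\le\max_Kg$ let

$$H(t)=Z(K\cap\{g\ge t\})/Z(K).$$

The function $(a,t)\mapsto\inf\{F_a(x):x\in K,\ \langle g,x\rangle\ge t\}$ is convex. Marginals of log-concave functions are log-concave [24], so $\log H$ is concave.

Let $X=\langle g,x_a\rangle$ and $h(t)=\mathbb P(X\ge t)$. Then $H\ge h$. Since $\mathbb P(h(X)\le v)\le v$ for $0<v<1$, we have $\mathbb E\log h(X)\ge-1$. Jensen's inequality gives $\log H(\mathbb EX)\ge-1$. In other words, $K^+=\{x\in K:\langle g,x-c\rangle\ge0\}$ satisfies $Z(K^+)\ge Z(K)/e$.

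For each $a$, the inequality $|\langle g,x-x_a\rangle|\ge25$ holds throughout $K'$ or throughout $K^+$. If $\psi(a)\le20$, then (2.7) gives $e_a\ge5$ on that set. Since $\mathbb P(\psi>20)\le1/10$,

$$Z(K')+Z(K^+)\le\big(1+e^{-5}+\tfrac1{10}\big)Z(K).$$

The claim follows from $1.1+e^{-5}-e^{-1}<3/4$.

(ii) Fix $a$, and let $t$ be the new integration variable. For $x\in K$ put $v=t-\langle g,x\rangle$. By (2.7) and $\nu\ge1$,

$$|t-\langle g,x_a\rangle|\le\nu\big(\psi(a)+e_a(x)+|v|\big).$$

As $\pi v^2\ge|v|-1/(4\pi)$, we get

$$e_a(x)+\pi v^2\ge\big(|t-\langle g,x_a\rangle|/\nu-\psi(a)\big)_+-\tfrac1{4\pi}.$$

Integration in $t$ and then in $a$ bounds the ratio of the two potentials by $2\nu e^{1/(4\pi)}\mathbb E(\psi+1)\le8\nu$. □

For $1<s\le2$ and $t\ge0$ define $\chi(t,d)=d^2(t+|d|)^{s-2}$, with $\chi(0,0)=0$. Below, integrals without a differential are taken over the measure space of $L_s$.

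**Lemma 2.6.** *Let $K$ and $G$ be as above and let $n\ge1$. In each of the following cases, $\omega$ is a gauge for $(K,\Phi,G)$.*

*(a) $E$ is smooth and $p$-uniformly convex, and*
$$\Phi(x)=n\|x\|^p/p,\qquad\omega(d)=n\tau\|d\|^p+|Gd|^2.$$

*(b) $E$ is a closed subspace of $L_s$ with $s>2$, $0\le S\in L_{s/2}$, and*
$$\Phi(x)=n\Big(\frac{\|x\|^s}{s}+\int S^{s/2-1}x^2\Big),\qquad\omega(d)=n\Big(\tau_s\|d\|^s+\int S^{s/2-1}d^2\Big)+|Gd|^2.$$
*Here $\tau_s$ is the constant in (2.1) for $L_s$ and $p=s$.*

*(c) $E$ is a closed subspace of $L_s$ with $1<s\le2$, $\tau_s=s(s-1)/2$, and*
$$\Phi(x)=\Phi_\lambda(x)=n\Big(\|x\|^s+\int\lambda|x|-\frac1{s'}\int\lambda^{s'}\Big),\qquad\omega(d)=n\tau_s\int\chi(\lambda^{s'-1},d)+|Gd|^2.$$
*Here $0\le\lambda_0\in L_{s'}$ is given, and $\lambda$ minimizes $Z(K,\Phi_\lambda,G)$ over $\{\lambda\in L_{s'}:\lambda\ge\lambda_0\}$. This minimizer exists.*

*Proof.* The directional derivatives of $F_a$ at $x_a$ towards points of $K$ are nonnegative. Hence $F_a(z)-\varphi(a)$ is at least the sum of the Bregman distances, from $x_a$ to $z$, of the differentiable convex summands of $F_a$. In (a) and (b) this sum is at least $\omega(z-x_a)$, and Jensen's inequality gives (2.6). The remaining requirements are clear.

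In (c), the function $(\xi,d)\mapsto d^2\xi^{s-2}$ has a positive semidefinite Hessian for $\xi>0$. So $\chi$ is convex on the quadrant $t,d\ge0$. It is even in $d$ and nondecreasing in $|d|$, hence convex on $[0,\infty)\times\mathbb R$. It is nonincreasing in $t$, and

$$\chi(t,d)\le|d|^s\le t^s+2\chi(t,d). \tag{2.8}$$

Thus $\omega$ is convex and continuous, and $\mathcal D$ is bounded. Taylor's formula with integral remainder for $|\cdot|^s$ yields

$$F_a(z)-\varphi(a)\ge n\tau_s\int\chi(|x_a|,z-x_a)+|G(z-x_a)|^2.$$

By Jensen's inequality, (2.6) will follow once we know that

$$\mathbb E|x_a|\le\lambda^{s'-1}\quad\text{almost everywhere}. \tag{2.9}$$

Write $\log Z(K,\Phi_\lambda,G)=\Lambda(\lambda)+\frac n{s'}\int\lambda^{s'}$. The function $\Lambda$ is the logarithm of an integral of exponentials of convex $n$-Lipschitz functions of $\lambda$. It is therefore convex and $n$-Lipschitz. So $\log Z$ is continuous, convex and coercive in $\lambda$, and the minimizer exists.

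Let $0\le\eta\in L_{s'}$, and let $x_a^t$ be the minimizer on $K$ that corresponds to $\lambda+t\eta$. Then $x_a^t\to x_a$ as $t\downarrow0$. By dominated convergence,

$$e^{\Lambda(\lambda+t\eta)-\Lambda(\lambda)}\le\mathbb E\exp\Big(-tn\int\eta|x_a^t|\Big)=1-tn\int\eta\,\mathbb E|x_a|+o(t).$$

Minimality of $\lambda$ now gives $\int\eta\,(\lambda^{s'-1}-\mathbb E|x_a|)\ge0$. This proves (2.9). □

The next lemma turns nearly triangular systems into volume.

**Lemma 2.7.** *Let $m\le n$ and $t,\Theta>0$. Let $g_1,\dots,g_m\in tA^*(B_{E_2^*})$ and $d_1,\dots,d_m\in E_1$ satisfy*

$$\sum_{i<j}\langle g_i,d_j\rangle^2\le1\quad(j\le m),\qquad\prod_{j\le m}\langle g_j,d_j\rangle>8^n.$$

*Suppose that, for each $J\subset\{1,\dots,m\}$, the mean of $\|\sum_{j\in J}\xi_jd_j\|$ over $\xi\in[-1,1]^J$ is at most $\Theta$. Then $2t\Theta W_n(A)>1$.*

*Proof.* Let $X=(\langle g_i,d_j\rangle)$ and let $U$ be its strictly upper triangular part. By Hadamard's inequality, every minor of $U$ has modulus at most $1$. We have

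$$8^n<\det(X-U)=\sum_{|I|=|J|}\pm\det X_{I,J}\,\det U_{I^c,J^c},$$

and the sum has at most $4^n$ terms. Hence $|\det X_{I,J}|>2^n$ for some $I,J$ of size $k\ge1$.

On at least half of the cube $[-1,1]^J$ we have $\|\sum_{j\in J}\xi_jd_j\|\le2\Theta$. Applying $X_{I,J}$ to this part of the cube gives

$$2^{k-1}|\det X_{I,J}|\le\big(2t\Theta V_k(A)\big)^k.$$

Thus $1<2^{1/k}t\Theta\,2^{-n/k}V_k(A)\le2t\Theta W_n(A)$. □

For the lower bound we use Milman's theorem [23, Chapter 7]. It provides an absolute constant $c_0>0$ such that every symmetric convex body $L\subset\mathbb R^k$ admits a centered ellipsoid $\mathcal E$ with $\operatorname{vol}\mathcal E=\operatorname{vol}L$ and $\operatorname{vol}(L\cap\mathcal E)\ge c_0^k\operatorname{vol}L$.

**Lemma 2.8.** *There is an absolute integer $M_1\ge1$ with the following property. Let $L\subset\mathbb R^k$ be a symmetric convex body, and let points $\xi^1,\dots,\xi^N\in\mathbb R^k$ be presented one at a time. One can answer each $\xi^t$, before seeing the next point, by a $\frac14$-Lipschitz affine function $\ell_t$ so that:*

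*(i) $\ell_j(\xi^t)\le\ell_t(\xi^t)$ for $j>t$;*

*(ii) all the $\ell_t$ are nonpositive at a common point of $L$;*

*(iii) $\ell_N(\xi^N)\ge M_1^{-1}2^{-M_1N/k}(\operatorname{vol}L)^{1/k}$.*

*Proof.* Use the principal axes of $\mathcal E$ as coordinates, and let $\sqrt k\,a_i$ be its semiaxes. Then $\prod_ia_i\ge(2\pi e)^{-k/2}\operatorname{vol}L$. The *density* of a box is the fraction of its volume that lies in $L$. Tile $\mathbb R^k$ by translates of $\prod_i[-a_i,a_i]\subset\mathcal E$. The tiles that meet $\mathcal E$ lie in $3\mathcal E$, so one of them has density at least $(c_0/3)^k$.

Starting from that tile, we maintain a box $\prod_i[m_i-a_i,m_i+a_i]$ and slopes $\alpha_i$, initially equal to $1/4$. Put

$$\Psi(\xi)=\max_i\alpha_i\big(|\xi_i-m_i|+a_i/2\big).$$

A *refinement* replaces one interval by one of its four quarters and halves the corresponding slope. It divides $\prod_i\alpha_ia_i$ by $8$. It does not increase $\Psi$, because the new $i$-th term is at most $\frac12\alpha_i(|\xi_i-m_i|+7a_i/8)$ in terms of the old values.

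When $\xi^t$ arrives, first perform refinements for as long as one of them multiplies the density by more than $5/4$. This process stops, since densities are at most $1$. The densities of four quarters average to the density of the box. So every available refinement now keeps at least a quarter of the density.

Choose an index $i$ attaining $\Psi(\xi^t)$ and a sign $\varsigma$ with $\varsigma(\xi^t_i-m_i)\ge0$. Answer

$$\ell_t(\xi)=\alpha_i\big(\varsigma(\xi_i-m_i)+a_i/2\big),$$

and refine to the quarter on which $\ell_t\le0$.

At the moment of the answer, $\ell_t\le\Psi$ with equality at $\xi^t$. This gives (i). The final box has positive density, which gives (ii). The total number $f$ of preparatory refinements satisfies $(c_0/3)^k(5/4)^f4^{-N}\le1$, so $f=O(k+N)$ with an absolute constant. Finally,

$$\ell_N(\xi^N)\ge\tfrac12\Big(\prod_i\alpha_ia_i\Big)^{1/k}\ge\frac{8^{-(f+N)/k}}{8\sqrt{2\pi e}}(\operatorname{vol}L)^{1/k},$$

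which gives (iii). □

## 3 Main Results

Let $E_1$ be smooth and $p$-uniformly convex, and put $f(x)=d_Q(Ax)$. If $E_1$ is given as a closed subspace of $L_s$, we use case (b) or (c) of Lemma 2.6. Otherwise we use case (a). Define

$$\beta_n(A)=\begin{cases}n^{-1/p}\min\{\|A\|,\,nW_n(A)\}&\text{in case (a)},\\ W_n(A)&\text{in cases (b), (c)},\end{cases}$$

$$N_A(t)=\min\{n\ge1:\beta_n(A)\le t\,n^{1-1/r}\},\qquad t>0. \tag{3.1}$$

By Lemma 2.3, $\beta_n(A)\lesssim\|A\|n^{-1/p}$ in all cases, so $N_A(t)$ is finite.

**The inner routine.** The input is a tolerance $\varepsilon>0$, a ball $v+RB_{E_1}$, and a nonempty closed convex subset $K$ of that ball. Replacing $K,Q,\varepsilon$ by $(K-v)/R$, $(Q-Av)/R$, $\varepsilon/R$, we may describe the routine for $v=0$ and $R=1$.

A *trial with parameter $n$* starts from the input set $K$, with $G$ empty, $k=1$ and $\sigma=0\in E_1$. In case (b) it starts with $S=0$, and in case (c) with $\lambda=0$. It repeats the following round.

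1. In case (c), update $\lambda$ as in Lemma 2.6, with its previous value as $\lambda_0$. Form the center $c$ and the set $\mathcal D$. Put $w=(\sigma+c)/k$, take $y\in\partial d_Q(Aw)$, and make the *cut*
$$K'=\{z\in K:f(w)+\langle A^*y,z-w\rangle\le0\}. \tag{3.2}$$
If $K'=\emptyset$, stop with the outcome *empty*.
2. If $K'\cap(c+50\mathcal D)=\emptyset$, this is a *cutting round*; go to 5. Otherwise choose $c'$ in this intersection and put $w'=(\sigma+c')/k$.
3. If $kf(w')\le(n+k)\varepsilon/2$, this is an *averaging round*. In that event, stop and return $w'$ if $k=n$; if $k<n$, replace $(\sigma,k)$ by $(\sigma+c',k+1)$ and go to 5.
4. If the test in 3 fails, this is a *learning round*, say the $m$-th. Take a unit functional $y'$ that norms $A(c'-c)$, and put
$$g_m=\frac{450\,A^*y'}{\|A(c'-c)\|},\qquad\nu_m=\nu(g_m).$$
Choose $d_m\in\mathcal D$ with $\langle g_m,d_m\rangle=\nu_m$. If $\nu_1\cdots\nu_m>8^n$, stop with the outcome *overflow*. Otherwise append $g_m$ to $G$ and, in case (b), replace $S$ by $S+d_m^2$.
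5. Replace $K$ by $K'$.

The routine runs trials with $n=1,2,4,\dots$ until one ends without overflow. A round uses at most six evaluations. No cut removes a point $z$ with $Az\in Q$.

**Proposition 3.1.** *Let $E_1$ be smooth and $p$-uniformly convex, and let $E_2$ satisfy (2.3). The routine is well defined and stops after at most $M\,N_A(\varepsilon/(MR))$ evaluations. It either returns a point $x$ of the input set with $\operatorname{dist}(Ax,Q)\le\varepsilon$, or produces finitely many cuts that together exclude the whole input set. The constant $M$ depends only on $p,\tau,r,\kappa$ in case (a), and only on $s,r,\kappa$ in cases (b) and (c).*

*Proof.* Assume $v=0$ and $R=1$. A returned point is a mean of points of the input set, and the test in 3 with $k=n$ gives $f(w')\le\varepsilon$. To bound the cost, fix a trial and put

$$\theta=\frac{\varepsilon\,n^{1-1/r}}{4\kappa^{1/r}}\le\frac{n\varepsilon}4.$$

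**Step 1.** *In a learning round, $\|A(c'-c)\|>\theta$.*

Suppose that $\|A(c'-c)\|\le\theta$, and put $b=Aw$ and $e=A(c'-c)/k$. If $kd_Q(b)\le n\varepsilon/4$, then $kf(w')\le n\varepsilon/4+\theta\le n\varepsilon/2$, and the test in 3 is passed.

Now let $kd_Q(b)>n\varepsilon/4$, and let $l$ be the affine function in (3.2). Then $l\le f$ and $l(c')\le0$. For $k>1$, the previous averaging round gives

$$k\,l(w')\le(k-1)f\big(\sigma/(k-1)\big)\le(n+k-1)\varepsilon/2.$$

The resulting bound on $k\,l(w')$ also holds for $k=1$, since then $w'=c'$.

Apply (2.3) to $b-q_i$, where $q_i\in Q$ and $\|b-q_i\|\to d_Q(b)$. This gives

$$d_Q(b+e)+d_Q(b-e)\le2d_Q(b)+2\kappa\|e\|^rd_Q(b)^{1-r}.$$

Since $d_Q(b-e)\ge d_Q(b)-\langle y,e\rangle$, we obtain

$$kf(w')\le k\,l(w')+2\kappa\theta^r(n\varepsilon/4)^{1-r}=k\,l(w')+\varepsilon/2\le(n+k)\varepsilon/2.$$

The test is again passed, which proves the claim.

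In particular, $g_m$ is well defined and lies in $(450/\theta)A^*(B_{E_2^*})$. Since $(c'-c)/50\in\mathcal D$, we have $\nu_m\ge9$. As $9^n>8^n$, a trial has at most $n$ learning rounds.

**Step 2.** *A trial has $O(n)$ rounds.*

Initially $Z\le1$. Shrinking $K$, enlarging $S$ and updating $\lambda$ do not increase $Z$. By Lemmas 2.5 and 2.6, as long as the trial has not stopped,

$$Z\le(3/4)^{h}\prod_j(8\nu_j)\le(3/4)^h\,64^n. \tag{3.3}$$

Here $h$ is the number of completed cutting rounds, and the product runs over the functionals appended to $G$.

We next show that $\Phi\lesssim n$ on $B_{E_1}$. This is clear in case (a). In case (b), the value of $S$ at the start of the $j$-th learning round satisfies

$$\int(S+d_j^2)^{s/2}-\int S^{s/2}\lesssim\int S^{s/2-1}d_j^2+\|d_j\|^s\lesssim\frac1n,$$

because $d_j\in\mathcal D$. Summing over at most $n$ rounds gives

$$\Big\|\Big(\sum_jd_j^2\Big)^{1/2}\Big\|_s\lesssim1. \tag{3.4}$$

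Hölder's inequality then gives the bound on $\Phi$. In case (c),

$$\Phi_\lambda(z)\le n\big(1+\|\lambda\|_{s'}-\|\lambda\|_{s'}^{s'}/s'\big)\le2n,\qquad z\in B_{E_1}. \tag{3.5}$$

Now (2.5) and (3.3) give $h\lesssim n$. There are at most $n$ averaging rounds, and the claim follows.

**Step 3.** *Estimate (3.4) also holds in case (c).*

By (2.5), (3.3) and the first inequality in (3.5), we have $\|\lambda\|_{s'}\lesssim1$ throughout the trial. Let $\mu=\lambda^{s'-1}$ for the last value of $\lambda$, so that $\|\mu\|_s\lesssim1$. Since $\lambda$ only increases and $\chi$ is nonincreasing in its first variable,

$$\int\chi(\mu,d_j)\le\frac1{n\tau_s}\quad\text{for every }j.$$

For $\Delta=(\sum_jd_j^2)^{1/2}$ we have $\chi(\mu,\Delta)\le\sum_j\chi(\mu,d_j)$, because $s\le2$. Hence (2.8) gives $\|\Delta\|_s^s\le\|\mu\|_s^s+2/\tau_s$, as required.

**Step 4.** *Overflow forces $\beta_n(A)$ to be large.*

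Suppose that the trial overflows. Since $\omega(d)\ge|Gd|^2$, we have $\sum_{i<j}\langle g_i,d_j\rangle^2\le1$. Lemma 2.7 with $t=450/\theta$ gives

$$\theta<900\,\Theta\,W_n(A).$$

In cases (b) and (c), Khintchine's inequality and (3.4) allow $\Theta\lesssim1$. In case (a), every element of $\mathcal D$ has norm at most $(n\tau)^{-1/p}$, so we may take $\Theta=n(n\tau)^{-1/p}$. In that case Step 1 also gives $\theta<50\|A\|(n\tau)^{-1/p}$.

Thus, in every case, overflow implies $\varepsilon n^{1-1/r}<M'\beta_n(A)$ for a constant $M'$.

Let $n_0=N_A(\varepsilon/(2M'))$, and let $n$ be the power of two in $[n_0,2n_0)$. Then

$$M'\beta_n(A)\le2M'\beta_{n_0}(A)\le\varepsilon n^{1-1/r},$$

so this trial cannot overflow. By Step 2, the trials up to this one use $O(n_0)$ evaluations in total. □

We now state the main theorem.

**Theorem 3.2.** *Let $E_1$ be a smooth $p$-uniformly convex Banach space, and let $E_2$ be any Banach space, with $r,\kappa$ as in (2.3). Let $A:E_1\to E_2$ be bounded and linear, and let $C\subset E_1$ and $Q\subset E_2$ be closed and convex. Let $T_i:C\to E_1$, $i\ge1$, be fixed-point closed Bregman quasi-nonexpansive mappings such that $\Omega=\Gamma\cap\bigcap_iF(T_i)\ne\emptyset$.*

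*Choose $u\in E_1$, positive sequences $\varepsilon_j\to0$ and $\delta_j\to0$, and indices $i_j$ that take each positive integer value infinitely often. Put $C_1=C$. At step $j$, let $v_j=\Pi_{C_j}u$ and run the routine with tolerance $\varepsilon_j$ on*

$$C_j\cap(v_j+RB_{E_1}),\qquad R=\delta_j,\,2\delta_j,\,4\delta_j,\dots,$$

*until it returns a point $x_j$, at the radius $R_j$. Let $C_{j+1}$ consist of the points $z\in C_j$ that satisfy the affine inequalities of all cuts made at step $j$, and also*

$$D_p(T_{i_j}x_j,z)\le D_p(x_j,z).$$

*Then every step terminates, and the following hold.*

*(i) The sequence $\{x_j\}\subset C$ converges strongly to $x^*=\Pi_\Omega u$, and $\operatorname{dist}(Ax_j,Q)\le\varepsilon_j$.*

*(ii) We have $R_j\to0$ and $R_j\le\max\{\delta_j,\,2(D_p(u,x^*)/\tau)^{1/p}\}$. Step $j$ uses one value of $T_{i_j}$ and at most*

$$M\sum_{R\in\{\delta_j,2\delta_j,\dots,R_j\}}N_A\Big(\frac{\varepsilon_j}{MR}\Big)$$

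*evaluations.*

*(iii) Suppose that $\beta_n(A)\,n^{1/r-1}=O(n^{-b})$ for some $b>0$, and take $\varepsilon_j=\delta_j=2^{-j}$. If $\mathcal N_j$ is the total number of evaluations in the first $j$ steps, then*

$$\operatorname{dist}(Ax_j,Q)=o(\mathcal N_j^{-b}).$$

*The value $b=1+1/p-1/r$ is admissible for every $A$.*

*Proof.* The set $\Omega$ is closed and convex. Suppose that $C_j$ is closed, convex and contains $\Omega$. Once $R\ge\|x^*-v_j\|$, the input set contains $x^*$, which no cut removes. So step $j$ terminates by Proposition 3.1. The new constraints are affine and hold on $\Omega$, so $C_{j+1}$ has the same properties as $C_j$.

For $l\ge j$, (2.1) and (2.2) give

$$\tau\|v_l-v_j\|^p\le D_p(u,v_l)-D_p(u,v_j),\qquad D_p(u,v_l)\le D_p(u,x^*). \tag{3.6}$$

Hence $D_p(u,v_j)$ is nondecreasing and bounded, and $\{v_j\}$ is a Cauchy sequence. Its limit $v$ lies in every $C_j$ and satisfies $D_p(u,v)\le D_p(u,x^*)$.

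If $R_j>\delta_j$, the call with radius $R_j/2$ had the outcome *empty*. Then $C_{j+1}$ does not meet $v_j+(R_j/2)B_{E_1}$. Therefore

$$R_j\le\max\{\delta_j,\,2\|v_{j+1}-v_j\|\}.$$

Together with (3.6) and Proposition 3.1, this proves (ii).

Since $\|x_j-v_j\|\le R_j$, we have $x_j\to v$. From $\operatorname{dist}(Ax_j,Q)\le\varepsilon_j$ we get $Av\in Q$. As $v\in C_{j+1}$,

$$\tau\|T_{i_j}x_j-v\|^p\le D_p(T_{i_j}x_j,v)\le D_p(x_j,v)\to0.$$

Passing to the steps with $i_j=i$ and using fixed-point closedness, we obtain $T_iv=v$ for every $i$. Thus $v\in\Omega$, and $D_p(u,v)\le D_p(u,x^*)$ forces $v=x^*$. This proves (i).

Under the assumption of (iii), $N_A(t)=O(1+t^{-1/b})$. The sum in (ii) is then bounded by a geometric sum, and step $j$ costs

$$O\big((R_j/\varepsilon_j)^{1/b}\big)=o(2^{j/b})$$

evaluations. Hence $\mathcal N_j=o(2^{j/b})$, which gives the stated rate. The last assertion follows from $\beta_n(A)\lesssim\|A\|n^{-1/p}$. □

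Next we prove a lower bound for every operator with values in an infinite-dimensional Hilbert space.

**Theorem 3.3.** *There is an absolute integer $M_0\ge1$ with the following property. Let $E_1$ be any Banach space, $H$ an infinite-dimensional Hilbert space, $A:E_1\to H$ a bounded linear operator, $R>0$ and $n\ge0$. Then $E_1$ has a finite-dimensional subspace $C$ for which the following holds.*

*Consider any deterministic method that knows $A$, $C$ and $R$, asks for $P_Q$ at no more than $n$ points of $H$, and returns $x\in C$. There is a closed convex set $Q$ such that (1.1) has a solution of norm at most $R$, while*

$$\operatorname{dist}(Ax,Q)\ge\frac{R\,W_{M_0(n+1)}(A)}{M_0\sqrt{n+1}}.$$

*Proof.* We may assume that $A\ne0$ and that exactly $n$ queries are made. Put $N=n+1$. Bounded convex sets in $\mathbb R^k$ are approximated in volume by inscribed polytopes. So we can choose $k$, an orthogonal projection $P$ of rank $k$, and a finite-dimensional subspace $C$ such that $L=PA(C\cap RB_{E_1})$ satisfies

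$$2^{-M_1N/k}(\operatorname{vol}L)^{1/k}\ge\tfrac12R\,W_{M_1N}(A). \tag{3.7}$$

Let $H_0=P(H)+A(C)$ and $Q_0=H$.

When the method asks its $t$-th query $b_t$, present $\xi^t=PP_{Q_{t-1}}b_t$ to the procedure of Lemma 2.8. Let $\ell_t$ be the answer and $h_t\in P(H)$ its gradient. Choose a unit vector $e_t$ orthogonal to $H_0$, to $e_1,\dots,e_{t-1}$ and to $b_1,\dots,b_t$. Put

$$\zeta_t=2\sum_{i<t}e_i+e_t,\qquad\phi_t(b)=\ell_t(Pb)-\langle\zeta_t,b\rangle,\qquad Q_t=Q_{t-1}\cap\{\phi_t\le0\}.$$

The set $Q_t$ is nonempty, since it contains large multiples of $e_1$. Give the method the answer $q_t=P_{Q_t}b_t$.

When the method returns $x$, present $\xi^N=PAx$. Define $e_N$, $\phi_N$ and $Q_N$ in the same way, with $b_N=Ax$, and set $Q=Q_N$.

We claim that $q_t\in Q$ for all $t\le n$. Since $Q\subset Q_t$, this will show that all answers are true projections onto $Q$.

Let $z_i=h_i-\zeta_i$ be the gradient of $\phi_i$. The optimality conditions for projection onto a polyhedron give $q_t=b_t-\sum_{i\le t}\alpha_iz_i$, with $\alpha_i\ge0$ and $\alpha_i\phi_i(q_t)=0$. Consequently,

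$$q_t=P_{Q_{t-1}}(b_t-\alpha_tz_t),\qquad\langle q_t,e_t\rangle=\alpha_t,\qquad\langle q_t,e_j\rangle=0\quad(j>t). \tag{3.8}$$

Consider the continuous path $\alpha\mapsto P_{Q_{t-1}}(b_t-\alpha z_t)$. At each $\alpha$ it agrees with the projection onto the affine subspace defined by the active constraints. There are finitely many such subspaces, so the path is piecewise affine. Its slopes have the form $-O_Iz_t$, where $I\subset\{1,\dots,t-1\}$ and $O_I$ is the orthogonal projection onto $\{z_i:i\in I\}^\perp$.

If $I=\emptyset$, then $\|PO_Iz_t\|=\|h_t\|\le1/4$. Otherwise let $i=\max I$ and write

$$z_t-z_i=(h_t-h_i-e_i)-e',\qquad e'\in\operatorname{span}\{e_{i+1},\dots,e_t\}.$$

We have $O_Iz_i=0$, $O_Ie'=e'$ and $Pe'=0$. Hence $\|PO_Iz_t\|\le\|h_t-h_i-e_i\|\le3/2$. Integrating along the path gives

$$\|Pq_t-\xi^t\|\le\tfrac32\alpha_t.$$

For $j>t$, (3.8) and Lemma 2.8(i) now yield

$$\phi_j(q_t)=\phi_t(q_t)+(\ell_j-\ell_t)(Pq_t)-\alpha_t\le\tfrac12\cdot\tfrac32\alpha_t-\alpha_t\le0.$$

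This proves the claim.

On $A(C)$ we have $\phi_t=\ell_t\circ P$. So Lemma 2.8(ii) provides a solution of (1.1) in $C\cap RB_{E_1}$. Finally, $\|z_N\|^2\le\frac1{16}+4(N-1)+1\le4N$. By Lemma 2.8(iii) and (3.7),

$$\operatorname{dist}(Ax,Q)\ge\frac{\ell_N(\xi^N)}{2\sqrt N}\ge\frac{R\,W_{M_1N}(A)}{4M_1\sqrt N}.$$

Take $M_0=4M_1$. □

For subspaces of $L_s$, the upper and lower bounds agree.

**Corollary 3.4.** *Let $E_1$ be a closed subspace of $L_s$, $1<s<\infty$, let $H$ be an infinite-dimensional Hilbert space, and let $A:E_1\to H$ be bounded and linear. Consider deterministic methods that know $A$, $C$ and $R$, and that find $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ for all $C,Q$ for which (1.1) has a solution of norm at most $R$. Let $n_A(\varepsilon,R)$ be the least worst-case number of projections onto $Q$ used by such a method. Then*

$$1+n_A(\varepsilon,R)\asymp\min\big\{n\ge1:R\,W_n(A)\le\varepsilon\sqrt n\big\}, \tag{3.9}$$

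*with constants depending only on $s$. The inner routine attains this order without prior information about $A$, even when applications of $A$ and $A^*$ are counted. In particular, for $\varepsilon\le R$:*

*(i) $n_A(\varepsilon,R)\lesssim1+R\|A\|/\varepsilon$ for every $A$;*

*(ii) for the inclusion $\ell_s\to\ell_2$, $1<s<2$, we have $1+n_A(\varepsilon,R)\asymp(R/\varepsilon)^{2s/(s+2)}$;*

*(iii) for the embedding $W^{m,s}((0,1)^d)\to L_2((0,1)^d)$, with an integer $m\ge1$ and $m/d>1/s-1/2$, we have $1+n_A(\varepsilon,R)\asymp(R/\varepsilon)^{d/(m+d)}$, with constants that also depend on $m$ and $d$.*

*Proof.* Take $r=2$ and $\kappa=1$, so that the right side of (3.9) is $N_A(\varepsilon/R)$. Since $W_n(A)$ is nonincreasing,

$$N_A(t/a)\le\lceil a^2\rceil N_A(t),\qquad a\ge1. \tag{3.10}$$

The upper bound follows from Proposition 3.1, applied to $C\cap RB_{E_1}$, and (3.10). For $n=n_A(\varepsilon,R)$, Theorem 3.3 gives $N_A(\sqrt{M_0}\,\varepsilon/R)\le M_0(n+1)$. With (3.10), this is the lower bound.

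Statement (i) follows from Lemma 2.3(ii).

For (ii), let $y_1,\dots,y_k\in\ell_2$ be orthonormal. The numbers $t_l=\sum_iy_i(l)^2$ lie in $[0,1]$ and sum to $k$. Since $s'>2$,

$$\mathbb E\Big\|\sum_i\gamma_iy_i\Big\|_{s'}\lesssim\Big(\sum_lt_l^{s'/2}\Big)^{1/s'}\le k^{1/s'}.$$

So (2.4), applied to orthonormal systems, gives $V_k(A)\lesssim k^{-1/s}$. The unit ball of $\ell_s$ contains the cube $[-k^{-1/s},k^{-1/s}]^k$, which gives the reverse estimate. Thus $W_n(A)\asymp n^{-1/s}$.

For (iii), the Sobolev unit ball is covered in $L_2$ by $2^n$ balls of radius $O(n^{-m/d})$ [25]. Lemma 2.3(ii) gives $W_n(A)=O(n^{-m/d-1/2})$.

Conversely, choose $k=l^d\in[n,2^dn]$ and divide the cube into $k$ equal subcubes. Place in each a rescaled copy of a fixed smooth bump, with height $l^{-m}$. Combinations of these bumps with coefficients in $[-1,1]$ are uniformly bounded in $W^{m,s}$. The bumps are orthogonal in $L_2$, with norms of order $k^{-m/d-1/2}$. Hence $W_n(A)\ge V_k(A)/2\gtrsim n^{-m/d-1/2}$. Now apply (3.9). □

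**Remark 3.5.** In the three situations of Corollary 3.4, Theorem 3.2(iii) applies with $b=1$, $b=1/2+1/s$ and $b=1+m/d$, respectively. For $s>2$, the first of these already exceeds the exponent $1/2+1/s$ in (1.3). Optimality has been proved only for the spaces of Corollary 3.4 and for deterministic methods. All rates concern $\operatorname{dist}(Ax_j,Q)$; none is asserted for $\|x_j-x^*\|$ or for the fixed point residuals.
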